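# On the Statistical Price of Going Beyond do-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kivva, Novik and Kiyavash recently exhibited a distribution that is determined by three pairwise margins, although do-calculus cannot derive it. We ask whether this failure is visible in the *amount of data* that the target requires. We consider the joint law of two binary variables that are never recorded together, in a singly connected causal graph whose other variables take $k$ values, with $n$ records per study. If the two variables are d-connected and do-calculus derives their law, the minimax error is of order $n^{-1/2}+k/(n\log k)$. If the law is identifiable, do-calculus does not derive it, and no measurement is redundant, the error is of order $\sqrt{k/(n\log k)}$. Both rates, truncated at one, are sharp for all $k$ and $n$, with no assumption on ranks or condition numbers. Hence, for these queries, do-calculus is **complete for exactly the targets whose asymptotic error stays bounded as the alphabet grows**. The targets it misses can nevertheless be estimated from $o(k)$ records, even though computing them requires solving a linear system with $k^2$ unknown coefficients.

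## 1 Introduction

A causal analysis usually has two stages. One first decides whether the available distributions determine the quantity of interest, and then estimates it from samples. The standard tool for the first stage is the do-calculus of Pearl (1995). It finds every identifiable effect when the input is the observational distribution (Shpitser and Pearl, 2006; Huang and Valtorta, 2006) or a family of fully recorded experiments (Lee et al., 2019; Kivva et al., 2022).

Kivva, Novik and Kiyavash (2026) showed that this fails for *universal identifiability* (uID), where each study may record only some variables. In the graph $W\leftarrow X\leftrightarrow Z\to T$, the margins $P(X,Z)$, $P(X,T)$ and $P(Z,W)$ determine $P(W,T)$, but no derivation exists. The target is obtained instead by solving a linear system whose matrix is the table $P(X,Z)$.

For the second stage, the closest results concern covariate adjustment. With a $k$-valued covariate and under overlap, Zeng et al. (2024) proved the lower bound $n^{-1/2}+k/(n\log k)$, and Tan and Syrgkanis (2026) matched it. These results use the polynomial approximation method (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019), which also gives the rate $\sqrt{k/(n\log n)}$ for the $L_1$ distance on large alphabets (Jiao et al., 2018). Kong and Valiant (2018) used matrix polynomials to estimate a quadratic form in an inverse covariance matrix from a sublinear sample. Functionals defined by a pair of adjoint linear equations occur in proximal causal inference (Ghassami et al., 2022), where Cui et al. (2024) raise the question of minimax rates in high dimension.

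These results do not tell us what an effect missed by do-calculus costs. The adjustment formula and the $L_1$ distance are sums over symbols, and can be estimated one symbol at a time. The solution of a possibly singular linear system couples all the symbols. It is also not evident that derivability, which is a syntactic property, should have any statistical meaning.

In this work we show that it does. For minimal queries on singly connected graphs, losing the derivation replaces the term $k/(n\log k)$ in the minimax error by its **square root**. In particular, the example of Kivva et al. (2026) needs $\Theta(k/(\varepsilon^2\log k))$ records for accuracy $\varepsilon$. The main step is an optimal estimator for any bilinear functional with bounded primal and dual solutions.

## 2 Preliminaries

### 2.1 Notation

We use the framework of Kivva et al. (2026). A causal graph $\mathcal G$ is semi-Markovian, and $\mathbb M(\mathcal G)$ is the set of its models with a positive observed distribution. A query $\mathcal Q=(\mathcal G,\{P(\mathbf A_i)\}_{i=0}^m)$ lists the available margins, and we call each $\mathbf A_i$ a *study*. A target is *uID* if models that agree on these margins agree on the target. It is *do-identifiable* if do-calculus and probability manipulations transform it into an expression in the margins. Both notions refer to all finite alphabets.

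Powers of vectors are taken coordinatewise. We write $\mathbf 1_x$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathsf T_r$ for the Chebyshev polynomial of degree $r$. The constants $c,C>0$, and those implicit in $\asymp$, depend at most on $\mathcal Q$.

### 2.2 Queries on singly connected graphs

Throughout, the skeleton of $\mathcal G$, latent vertices included, is a forest. The target is $P(W,T)$, where $W$ and $T$ are joined by a path without colliders. (Otherwise they are independent.) Let $V_0=W,V_1,\dots,V_\ell=T$ be the observed vertices of this path.

By d-separation, $V_0,\dots,V_\ell$ is a Markov chain. Conversely, every positive Markov chain arises from a model in which the remaining observed variables are independent and uniform. To see this, factorize the chain outwards from the top of the path. If the top is latent, let it carry the values of its two children.

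**Definition 1.** The *study graph* $\mathcal H$ has vertices $0,\dots,\ell$, with $i$ and $j$ adjacent if some study contains $V_i$ and $V_j$. A query is *minimal* if the target is uID, but ceases to be so when any one variable is deleted from any one study.

The next lemma extends the two arguments of Kivva et al. (2026) to longer paths. Its proof is in Appendix A.1.

**Lemma 1.** *$P(W,T)$ is uID if and only if $\mathcal H$ has a path from $0$ to $\ell$. It is do-identifiable if and only if $\mathcal H$ has an increasing path from $0$ to $\ell$.*

The edges of a shortest path come from distinct studies. Hence the nonempty studies of a minimal query are exactly the edges of a simple path from $0$ to $\ell$. The instance $\mathbf{Prob_{uID}}$ of Kivva et al. (2026) is the minimal query with path $0,2,1,3$.

### 2.3 Formal definition of the risk

**Definition 2.** Let $W,T$ take values in $\{-1,1\}$, and let every other observed variable take $k\ge2$ values. We observe $n$ independent records from each study, independently across studies. The *minimax risk* is
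$$R_{\mathcal Q}(k,n)=\inf_{\hat P}\ \sup_{\mathcal M\in\mathbb M(\mathcal G)}\mathbb E\,\|\hat P-P^{\mathcal M}(W,T)\|_1 .$$

A single cell $P(w,t)$ for larger alphabets reduces to the binary case by merging the other values. The loss is convex, so randomized estimators may be used. By continuity, lower bounds may use chains that are not positive.

Varying only the law of $W$ gives $R_{\mathcal Q}\ge cn^{-1/2}$, which is the right order if some study contains both $W$ and $T$. Whenever the target is uID, $\mathbb EW$ and $\mathbb ET$ can be estimated at this rate. It therefore remains to study the estimation of
$$\theta=\mathbb E[WT].$$
Final estimates of $\theta$ are always clipped to $[-1,1]$.

## 3 Do-identifiable targets have the rate of covariate adjustment

We first show that the rate known for adjustment holds for every do-identifiable target in our setting, however many margins its formula multiplies.

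**Theorem 1.** *If $P(W,T)$ is do-identifiable and no study contains both $W$ and $T$, then*
$$R_{\mathcal Q}(k,n)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{k}{n\log k}\Big\}.$$

The upper bound is proved in Appendix A.2. The lower bound is proved in Section 4.2, by the same construction as the lower bound of the main result.

## 4 Main Result: going beyond do-calculus costs a square root

**Theorem 2.** *If $P(W,T)$ is uID, then*
$$R_{\mathcal Q}(k,n)\le C\min\Big\{1,\sqrt{\frac{k}{n\log k}}\Big\}.$$
*If $\mathcal Q$ is minimal and $P(W,T)$ is not do-identifiable, the reverse inequality holds with $c$ in place of $C$.*

Both theorems hold for all $k\geq2$ and $n\geq1$. Together they give the following characterization.

**Corollary 1.** *For a minimal query, $P(W,T)$ is do-identifiable if and only if*
$$\sup_k\ \limsup_{n\to\infty}\ \sqrt n\,R_{\mathcal Q}(k,n)<\infty .$$

For example, accuracy $\varepsilon\le c$ in $\mathbf{Prob_{uID}}$ takes $\Theta\big(\frac{k}{\varepsilon^2\log k}\big)$ records. Adding the study $\{W,X\}$ does not affect identifiability, but lowers this to $\Theta\big(\frac{k}{\varepsilon\log k}+\frac1{\varepsilon^2}\big)$.

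### 4.1 Estimation of all identifiable targets

We reduce every identifiable query to the following problem.

$\mathbf{Prob_{bil}}$**: (A bilinear estimation problem)** We observe $n$ independent copies of each of $(X,Z,S)$, $(X',T)$ and $(Z',W)$. Here $X,Z,X',Z'$ take $K\ge2$ values, and $S,T,W\in\{-1,1\}$. Put
$$A=\mathbb E[S\,\mathbf 1_X\mathbf 1_Z^\top],\qquad e=\mathbb E[T\,\mathbf 1_{X'}],\qquad d=\mathbb E[W\,\mathbf 1_{Z'}].$$
We are promised that $Aa=e$ and $A^\top b=d$ for some unknown $a,b\in[-1,1]^K$. The goal is to estimate $\theta=b^\top Aa$.

The value $\theta$ does not depend on the solutions chosen, since $b^\top Aa=b^\top Aa'=b'^\top Aa'$. This is the identification argument of Kivva et al. (2026), and it has the form of a zigzag in the sense of Isbell (1966).

**Lemma 2.** *Suppose $0$ and $\ell$ are connected but not adjacent in $\mathcal H$. Then one can simulate $\lfloor n/3\rfloor$ copies of an instance of $\mathbf{Prob_{bil}}$ with $K=(\ell-1)k$ and value $\mathbb E[WT]/J$, where $J\in\{1,\dots,2\ell\}$ depends only on $\mathcal Q$.*

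*Proof.* Fix a simple path from $0$ to $\ell$. For $i<j$, set $\epsilon_{ij}=1$ if the path steps from $i$ to $j$, $\epsilon_{ij}=-1$ if it steps from $j$ to $i$, and $\epsilon_{ij}=0$ otherwise. For $0<i<\ell$, conservation of flow gives
$$\chi_i:=\sum_{j>i}\epsilon_{ij}=\sum_{j<i}\epsilon_{ji}\in\{0,\pm1\}.$$
Let $P_{ij}$ be the table of $(V_i,V_j)$ and $D_i$ the diagonal matrix of the law of $V_i$. Let $a_i=\mathbb E[T\mid V_i]$ and $b_i=\mathbb E[W\mid V_i]$, viewed as vectors. For $i<j$, the Markov property gives $P_{ij}a_j=D_ia_i$ and $P_{ij}^\top b_i=D_jb_j$.

Define a block matrix, indexed by $0<i,j<\ell$, by $A_{ii}=\chi_iD_i$, $A_{ij}=-\epsilon_{ij}P_{ij}$ for $i<j$, and zero below the diagonal. For the stacked vectors $a$ and $b$,
$$(Aa)_i=\epsilon_{i\ell}D_ia_i=:e_i,\qquad (A^\top b)_j=\epsilon_{0j}D_jb_j=:d_j .$$
The only block of $e$ that can be nonzero is $\mathbb E[T\mathbf 1_{V_i}]$, where $i$ precedes $\ell$ on the path. It can be sampled from a study, and the same holds for $d$. Moreover, $b^\top Aa=\mathbb E[b_i(V_i)T]=\mathbb E[WT]$.

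Let $J$ be the number of nonzero blocks of $A$. Up to a known sign, each is a probability table that can be sampled from one record. Sampling a uniformly chosen block realizes $A/J$. Replacing $T$ and $W$ by fair signs with probability $1-1/J$ realizes $e/J$ and $d/J$. ∎

The upper bound of Theorem 2 now follows from the next result.

**Theorem 3.** *In $\mathbf{Prob_{bil}}$ there is an estimator with $\mathbb E|\hat\theta-\theta|\le C\sqrt{K/(n\log K)}$, where $C$ is absolute.*

*Proof.* Write $L=\log K$. Since $|\theta|\le1$, we may assume $n\ge K/L$. We may also use $2n$ copies in place of $n$.

**Step 1: removing heavy symbols.** We split symbols as in Diakonikolas and Kane (2016). Let $p$ be the average of the laws of $X$ and $X'$, and let $\hat p$ be its empirical version from $n$ copies. In all remaining records, attach to the symbol $x$ an independent label, uniform on $1+\lfloor K\hat p_x\rfloor$ values. Treat $Z$ and $Z'$ in the same way. The new alphabets have at most $2K$ symbols. The promise and $\theta$ are preserved, with $a$ and $b$ ignoring the labels.

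If $p_x>1/K+8L/n$, Chernoff's bound gives $\hat p_x\ge p_x/2$ except with probability $K^{-2}e^{-n/(4K)}$. Each new symbol obtained from $x$ then has mass at most $4/K$. The total failure probability is at most $2K^{-1}e^{-n/(4K)}\le8/n$, which is within the claimed error. After renaming $2K$ as $K$, we may assume that every value of $X,Z,X',Z'$ has probability at most
$$\Delta=C_1(1/K+L/n),$$
where $C_1\ge1$ is absolute. In particular, $\|A\|\le\Delta$.

**Step 2: the case $n\ge KL$.** Here $1/K\le\Delta\le2C_1/K$. We run stochastic descent–ascent (see Nemirovski et al., 2009), with a step $\sqrt L$ times larger than the usual stable one. The noise then grows exponentially. A decaying quartic penalty keeps it spread over many coordinates, so that it averages out in the final estimate. The analysis subtracts the linearly propagated noise, a device also used by Da Prato and Debussche (2003).

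For a small absolute constant $c_0$, let
$$\gamma=\frac L{2n},\qquad s^2=\frac{c_0\gamma}{\Delta},\qquad \lambda_t=\gamma e^{-\gamma t}.$$
Then $\gamma\le\Delta$ and $\sum_{t\geq0}\lambda_t\le2$. Starting from $u_0=0$, define $u_t=(\alpha_t,\beta_t)\in\mathbb R^K\times\mathbb R^K$ by
$$u_{t+1}+\lambda_{t+1}u_{t+1}^3=u_t+s\zeta_t,\tag{1}$$
where $\zeta_t$ is computed from a fresh copy of the data:
$$\zeta_t=\big(W_t\mathbf 1_{Z'_t}-S_t\beta_t(X_t)\mathbf 1_{Z_t},\ \ S_t\alpha_t(Z_t)\mathbf 1_{X_t}-T_t\mathbf 1_{X'_t}\big).$$
Equation (1) has a unique solution in each coordinate. The estimator is
$$\hat\theta=\frac1n\sum_{t<n}W_t\,\alpha_t(Z'_t).$$

*The drift and the noise.* Let $\mathbb E_t$ denote expectation given the first $t$ steps. Put $u^*=(a,b)$ and $\Omega=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}$, so that $\mathbb E_t\zeta_t=\Omega(u_t-u^*)$. Since $\Omega$ is skew-symmetric, $B=I+s\Omega$ satisfies $\|B\|^2\le\omega:=1+s^2\Delta^2$. For small $c_0$ we have $\omega^n\le e^{c_0L\Delta/2}\le2$.

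Let $\xi_t=\zeta_t-\mathbb E_t\zeta_t$, $\Sigma_t=\mathbb E_t[\xi_t\xi_t^\top]$ and $Q_t=\|u_t\|_4^4+K$. The vector $\zeta_t$ is a sum of four multiples of basis vectors. Hence $\Sigma_t\preceq4\operatorname{diag}(\Pi u_t^2+\Delta\mathbf 1)$, where $\Pi$ has zero diagonal blocks and its off-diagonal blocks are the tables of $(Z,X)$ and $(X,Z)$. As $\|\Pi\|\le\Delta$ and $K\Delta\ge1$,
$$\|\Sigma_t\|_F\le C\Delta Q_t^{1/2},\qquad \mathbb E_t\|\xi_t\|^4\le C(1+\Delta\|u_t\|_4^4)\le C\Delta Q_t.\tag{2}$$

Define $N_t=s\sum_{j<t}B^{t-1-j}\xi_j$. Rosenthal's inequality for martingale differences $Y_j$ (Hall and Heyde, 1980, Theorem 2.12) states that
$$\mathbb E\Big(\sum_j Y_j\Big)^4\le C\,\mathbb E\Big(\sum_j\mathbb E_jY_j^2\Big)^2+C\sum_j\mathbb EY_j^4.$$
Apply it to each coordinate of $N_t$ and sum. Bounding the Euclidean norm of a diagonal by the Frobenius norm, and using (2), gives
$$\mathbb E\|N_t\|_4^4\le Cs^4\Big[\Delta^2\,\mathbb E\Big(\sum_{j<t}Q_j^{1/2}\Big)^2+\Delta\sum_{j<t}\mathbb EQ_j\Big].$$
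Let $\Lambda=\sum_{t=0}^n\lambda_t\mathbb EQ_t$, which is finite. Since $\lambda_t=e^{-\gamma(t-j)}\lambda_j$, Young's convolution inequality yields
$$\sum_{t\le n}\lambda_t\mathbb E\|N_t\|_4^4\le Cs^4\Big(\frac{\Delta^2}{\gamma^2}+\frac\Delta\gamma\Big)\Lambda\le Cc_0^2\Lambda .\tag{3}$$

*The energy estimate.* The remainder $v_t=u_t-u^*-N_t$ satisfies $v_t+\lambda_tu_t^3=Bv_{t-1}$. By convexity of $\|\cdot\|_4^4$,
$$\omega\|v_{t-1}\|^2\ge\|v_t\|^2+2\lambda_t\langle v_t,u_t^3\rangle\ge\|v_t\|^2+\frac{\lambda_t}2\big(\|u_t\|_4^4-\|u^*+N_t\|_4^4\big).$$
Multiply by $\omega^{-t}\in[\frac12,1]$ and sum over $1\le t\le n$. Both $\|u^*\|^2$ and $\|u^*\|_4^4$ are at most $2K$. With (3) we obtain
$$\mathbb E\|v_n\|^2+\Lambda\le CK+Cc_0^2\Lambda,$$
where $C$ does not depend on $c_0$. Fix $c_0$ small enough to absorb the last term. Then
$$\mathbb E\|v_n\|^2+\Lambda\le CK.\tag{4}$$
By Cauchy–Schwarz and $e^{\gamma n}=\sqrt K$, it follows that
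$$s^2\Delta\sum_{t<n}\mathbb EQ_t^{1/2}\le c_0\big(\gamma n\,e^{\gamma n}\Lambda\big)^{1/2}\le CK.\tag{5}$$

*The error.* Let $f=(0,b)$, so that $f^\top\mathbb E_t\zeta_t=d^\top\alpha_t-\theta$. Summing (1) gives
$$\begin{aligned}sn(\hat\theta-\theta)={}&f^\top(u^*+v_n)+\sum_{t=1}^n\lambda_tf^\top u_t^3\\&+f^\top N_n-s\sum_{t<n}f^\top\xi_t+s\sum_{t<n}\big(W_t\alpha_t(Z_t')-d^\top\alpha_t\big).\end{aligned}$$
We have $\|f\|^2\le K$ and $|f^\top u_t^3|\le Q_t$, so by (4) the first two terms have expected absolute value at most $CK$. Each of the last three terms is a sum of martingale differences with conditional variances at most $Cs^2K\Delta Q_t^{1/2}$. By (5), their second moments are at most $CK^2$. Therefore
$$\mathbb E|\hat\theta-\theta|\le \frac{CK}{sn}\le C\sqrt{\frac K{nL}}.$$

**Step 3: the case $n\le KL$.** We may assume that $K$ is large, since otherwise $n$ is bounded. Now $\Delta\le CL/n\le CL^2/K$. We approximate $\theta$ by a polynomial in the data. To obtain the right bias, we apply the approximation to a matrix built from square roots of the probabilities.

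Let $F_X$ and $F_Z$ have rows indexed by the values $(x,z,\sigma)$ of $(X,Z,S)$, equal to $\sqrt{P(x,z,\sigma)}\,\mathbf 1_x^\top$ and $\sigma\sqrt{P(x,z,\sigma)}\,\mathbf 1_z^\top$ respectively. Then $F_X^\top F_Z=A$, while $D_X=F_X^\top F_X$ and $D_Z=F_Z^\top F_Z$ are the diagonal matrices of the laws of $X$ and $Z$. With $\delta=K^{-1/2}$, put
$$M=\begin{pmatrix}0&F_X^\top\\F_Z&-\delta I\end{pmatrix},\qquad\tilde a=(\delta a,F_Za),\qquad\tilde b=(\delta b,F_Xb).$$
Then $\|\tilde a\|^2,\|\tilde b\|^2\le2$ and $\|M\|\le\rho:=2\sqrt\Delta$. Furthermore,
$$M\tilde a=(e,0),\qquad M^\top\tilde b=(d,0),\qquad\tilde b^\top M\tilde a=\delta\theta.$$

Let $r$ be the largest odd integer not exceeding $L/10$, and write $\mathsf T_r(x)=\sum_{j\text{ odd}}c_jx^j$. Then $|c_1|=r$ and $\sum|c_j|\le(1+\sqrt2)^r$. Put $\mu_j=\tilde b^\top M(M^\top M)^{(j-1)/2}\tilde a$. The singular value decomposition of $M$ shows that $|\sum_jc_j\rho^{-j}\mu_j|\le2$. Since $\mu_1=\delta\theta$, the number
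$$\theta_r=-\frac{\rho}{c_1\delta}\sum_{j\ge3}c_j\rho^{-j}\mu_j$$
satisfies $|\theta_r-\theta|\le2\rho/(r\delta)\le C\sqrt{K/(nL)}$.

It remains to estimate $\theta_r$. For $j\ge3$,
$$\mu_j=(d,0)^\top M^\top(MM^\top)^{(j-3)/2}(e,0).$$
Multiplying out the blocks gives at most $2^j$ terms $\pm\delta^{j-2-2i}d^\top G_1\cdots G_ie$, with $2i\le j-2$ and each factor in $\{D_X,D_Z,A,A^\top\}$. As $\delta\le\rho$, the product $d^\top G_1\cdots G_ie$ in such a term enters $\theta_r$ with a coefficient of modulus at most $|c_j|K\Delta^{-i}$. Thus $\theta_r/(K\Delta^2)$ is a linear combination, with total absolute weight at most $5^r$, of products
$$\mathbf 1^\top H_0H_1\cdots H_{i+1}\mathbf 1.$$
Here $H_0=\operatorname{diag}(d)/\Delta$, $H_{i+1}=\operatorname{diag}(e)/\Delta$, and $H_l=G_l/\Delta$ otherwise. Each product has at most $r$ factors.

Each factor $H$ is $\Delta^{-1}$ times the mean of an observable matrix with a single nonzero entry $\pm1$. Replace it by the corresponding average $\hat H$ over $\lceil1/\Delta\rceil$ records, with a separate batch for each position in the product. This uses at most $r\lceil1/\Delta\rceil\le n$ copies and gives an unbiased estimator of $\theta_r$.

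Let $\bar H$ be $\Delta^{-1}$ times the law of the position of the nonzero entry. Its row and column sums are at most $1$, and $|H|\le\bar H$ entrywise. For a fixed vector $y$, we have $\operatorname{Cov}(\hat Hy)\preceq\operatorname{diag}(\bar Hy^2)$. So, for a random $y$ independent of $\hat H$,
$$\max_x\mathbb E(\hat Hy)_x^2\le2\max_x\mathbb Ey_x^2,\qquad\|\operatorname{Cov}(\hat Hy)\|\le\|\operatorname{Cov}y\|+\max_x\mathbb Ey_x^2 .$$
By induction, each estimated product has variance at most $2^rK$. Since $5\sqrt2<e^2$, the estimator of $\theta_r$ has standard deviation at most
$$(5\sqrt2)^rK^{3/2}\Delta^2\le CL^4K^{-3/10}\le C/L\le C\sqrt{K/(nL)}.$$
This completes the proof. ∎

**Remark.** Bounded real marks $S,T,W$ can be rescaled and rounded at random to signs. Hence Theorem 3 also covers the doubly robust functionals of Ghassami et al. (2022), including proximal causal effects, when their coefficient functions are bounded and their two nuisance functions are bounded functions of $K$-valued variables.

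### 4.2 The square root cannot be avoided

We prove the lower bounds of Theorems 1 and 2 together, by comparing two mixtures of models. In place of the usual moment matching, we use a contour integral related to the interpolation formula behind Bernstein's inequality (Boas, 1954, Chapter 11).

*Proof of the lower bounds.* For bounded $k$, both follow from $R_{\mathcal Q}\ge cn^{-1/2}$, so let $k$ be large. In both theorems $\ell\ge2$.

**Step 1: one block.** For $\sigma=(\sigma_1,\sigma_2)\in\{-1,1\}^2$ and $x\ge0$, we construct a measure $\mu_\sigma(x)=x\mu_\sigma^++q\mu_\sigma^-$ on binary values of $(V_0,\dots,V_\ell)$. Here $\mu_\sigma^\pm$ are probability laws and $q\ge0$. We require three properties.

1. $\mu_\sigma(x)$ is a multiple of the law of a Markov chain.
2. $\int WT\,d\mu_\sigma(x)=\sigma_1\sigma_2(x-q)$.
3. The vector of study margins of $\mu_\sigma(x)$ is $D_0+(x-q)D_\sigma$, where $D_0$ does not depend on $\sigma$ and $\sum_\sigma\sigma_1\sigma_2D_\sigma=0$.

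*Case I (Theorem 1).* Take $q=0$. Let $\mu_\sigma^+$ be the point mass at $W=\sigma_1$, $T=\sigma_2$, with all other variables equal to $1$. No study contains both $W$ and $T$, so each margin depends on at most one of the two signs. The three properties follow.

*Case II (Theorem 2).* Take $q>0$. The studies form a path that is not increasing, so this path crosses some cut $\{0,\dots,g\}\mid\{g+1,\dots,\ell\}$ at least three times. Let $I_0$ be its set of vertices before the first crossing, and $I_\ell$ its set of vertices after the last.

To define $\mu^\pm_\sigma$, draw a fair sign $\xi$, and put $V_i=\xi$ for $i\le g$ and $V_i=\pm\xi$ for $i>g$. Then multiply the variables in $I_0$ by $\sigma_1$ and those in $I_\ell$ by $\sigma_2$. The variables on each side of the cut determine one another, which gives property 1. Property 2 is immediate.

At $x=q$, a study crossing the cut sees two independent fair signs. In any other study both variables are multiplied by the same sign, which does not change their law. So $D_0$ does not depend on $\sigma$. Finally, no study meets both $I_0$ and $I_\ell$, so each margin depends on at most one sign. This proves property 3.

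**Step 2: two nearly indistinguishable mixtures.** Let $\bar n=C_2n$ for a large constant $C_2$, and put $y_0=\sqrt{\bar nq}$. Let $\mathsf P_\sigma(y)$ be the law of independent Poisson counts whose means are $\bar n$ times the study margins of $\mu_\sigma(y^2/\bar n)$. Define
$$\Phi(y)=\sum_\sigma\sigma_1\sigma_2\,\mathsf P_\sigma(y).$$
Each coordinate of $\Phi$ is an entire function of $y$. The dependence on $y$ is only through the $m+1$ numbers of records drawn from $\mu_\sigma^+$, which are $\mathrm{Poisson}(y^2)$. Since $\sum_j|e^{-y^2}y^{2j}/j!|=e^{2(\operatorname{Im}y)^2}$,
$$\|\Phi(y)\|_1\le4\exp\big(2(m+1)(\operatorname{Im}y)^2\big).\tag{6}$$

By property 3 and the chain rule, $\Phi$ vanishes to second order in the variable $x=y^2/\bar n$ at $x=q$. Let $\kappa$ be the order of the zero of $y^2-y_0^2$ at $y_0$. Thus $\kappa=2$ in Case I and $\kappa=1$ in Case II, and this difference produces the two rates. In both cases $\Phi$ has a zero of order at least $2\kappa\ge\kappa+1$ at $y_0$.

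Consider the fixed meromorphic function
$$\mathcal K(z)=\frac1{z^{\kappa+1}\cos\pi z}\Big(\frac{\sin(z/6)}{z/6}\Big)^6 .$$
Its residues $\nu_j$ at $z_j=j+\frac12$, $j\in\mathbb Z$, are real and satisfy $|\nu_j|\le C|z_j|^{-8}$. On the lines $|\operatorname{Im}z|=\beta\ge1$ we have $|\mathcal K(z)|\le Ce^{-2\beta}|z|^{-8}$. Suppose $\phi$ is entire and $|\phi(z)|\le M(1+|z|^2)$ on the strip $|\operatorname{Im}z|\le\beta$. Integrating over long rectangles whose vertical sides pass through integers gives
$$\Big|\operatorname{Res}_0(\mathcal K\phi)+\sum_j\nu_j\phi(z_j)\Big|\le CMe^{-2\beta}.\tag{7}$$
Summing the integrals over coordinates gives the same bound for vector-valued $\phi$ in the $\ell_1$ norm.

Put $h=(4(m+1)\log k)^{-1/2}$ and $x_j=(y_0+hz_j)^2/\bar n$. Apply (7) to $\phi(z)=(y_0+hz)^2-y_0^2$ and let $\beta\to\infty$. This gives
$$\sum_j\nu_j(x_j-q)=-\tau,\qquad\tau=\begin{cases}h^2/\bar n&\text{in Case I},\\2y_0h/\bar n&\text{in Case II}.\end{cases}\tag{8}$$
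Next apply (7) to $\phi(z)=\Phi(y_0+hz)$ with $\beta=2\log k$. There is no pole at $0$, so by (6),
$$\Big\|\sum_j\nu_j\Phi(y_0+hz_j)\Big\|_1\le Ck^{-2}.\tag{9}$$

Define two priors $\pi_\pm$ on blocks. Draw $j$ with probability $|\nu_j|/\|\nu\|_1$, draw $\sigma$ uniformly subject to $\sigma_1\sigma_2=\mp\operatorname{sign}\nu_j$, and take $\mu_\sigma(x_j)$. By (8), the integral of $WT$ has prior mean $\pm\tau/\|\nu\|_1$. By (9), the two resulting laws of the counts are within $Ck^{-2}$ in total variation.

**Step 3: many blocks.** Let
$$r=\min\{\lfloor(k-1)/2\rfloor,\ \lfloor\bar n/h^2\rfloor\},$$
which tends to infinity with $k$, uniformly in $n$. In Case II choose $q=1/r$, so that $h\le y_0$. In both cases $\tau\le2/r$ and $|x_j-q|\le C\tau z_j^2$.

Draw $r$ independent blocks from $\pi_\pm$ and add them, giving each block its own two values of each of $V_1,\dots,V_{\ell-1}$. Add one more block of mass $1$, in which these variables take a further constant value and $W,T$ are independent fair signs. Divide by the total mass $M_0\ge1$. The result is a Markov chain, because each of $V_1,\dots,V_{\ell-1}$ reveals the block.

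Since $\sum_j|\nu_j|z_j^4<\infty$, we have $\mathbb EM_0\le C$ and $\operatorname{Var}(M_0\theta)\le Cr\tau^2$, while $\mathbb E[M_0\theta]=\pm r\tau/\|\nu\|_1$. By the inequalities of Markov and Chebyshev, $\pm\theta\ge cr\tau$ with probability at least $0.98$ under $\pi_\pm$.

The two laws of all the counts are within $Crk^{-2}\le0.01$ in total variation. Pooling the counts gives $\mathrm{Poisson}(\bar nM_0)$ independent records from each study. For large $C_2$, every study has at least $n$ records with probability at least $0.99$. An estimator with risk $R$ therefore yields a test, namely the sign of $\hat\theta$, whose two error probabilities sum to at most $0.06+2R/(cr\tau)$. This sum is at least $0.99$, so $R\ge c'r\tau$.

Finally, $rh^2/\bar n\asymp\min\{1,k/(n\log k)\}$. In Case I, $r\tau=rh^2/\bar n$. In Case II, $r\tau=2\sqrt{rh^2/\bar n}$. ∎

Minimality cannot be omitted from Theorem 2 or Corollary 1. Redundant studies may speed up estimation without providing a derivation, as we show in Appendix A.3.

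**Proposition 1.** *Let $\ell=7$, and let the studies be the pairs with indices $02,12,13,04,34,37,46,56,57$. Then $P(W,T)$ is uID and not do-identifiable, but $R_{\mathcal Q}(k,n)\le C(n^{-1/2}+k^3/n)$.*

## 5 Conclusion

We determined the minimax risk of every minimal observational query for the law of two d-connected binary variables in a singly connected graph. Up to truncation at one, only three rates occur: $n^{-1/2}$ if the target is recorded, $n^{-1/2}+k/(n\log k)$ if it is unrecorded but derived by do-calculus, and $\sqrt{k/(n\log k)}$ if it is identified by other means. The incompleteness of do-calculus thus has an exact statistical meaning for these queries. For non-minimal identifiable queries without a derivation, our proofs place the risk between the last two rates but do not determine it in general. That case, and graphs that are not singly connected, remain open.

## A Appendix

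### A.1 Proofs of Section 2

*Proof of Lemma 1.* Suppose $0$ and $\ell$ are connected. Either the target is recorded, or the construction in Lemma 2 shows that the margins determine $\mathbb E[WT]$. They also determine $\mathbb EW$ and $\mathbb ET$, and hence $P(W,T)$.

Suppose they are not connected. Take a chain of fair signs with consecutive correlations $1/2$, and negate all variables in the component of $0$. No study margin changes, but $\mathbb E[WT]=2^{-\ell}$ changes sign.

If $0=i_0<\dots<i_r=\ell$ is a path, then marginalization, the chain rule and the first rule of do-calculus give
$$P(w,t)=\sum_{v_{i_1},\dots,v_{i_{r-1}}}P(w,v_{i_1})\prod_{s=1}^{r-1}P(v_{i_{s+1}}\mid v_{i_s}).$$
Each factor is obtained from a study by conditioning and marginalization.

Finally, suppose there is no increasing path. We use the following fact from Kivva et al. (2026, proof of Corollary 1): for binary variables, a do-identifiable target is a rational function of the margins that is well defined at every positive model.

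Let $f(i)=1$ if $i$ is reachable from $0$ by an increasing path, and $f(i)=0$ otherwise. For $0<x<y<1$, take the chain of fair signs with $\mathbb E[V_{i-1}V_i]=xy^{f(i)-f(i-1)}$. Then $\mathbb E[V_iV_j]=x^{j-i}y^{f(j)-f(i)}$ for $i<j$. If $V_i$ and $V_j$ lie in one study, then $f(j)\ge f(i)$. So all study margins are polynomials in $(x,y)$, and they are uniform at $(0,0)$.

If the target were do-identifiable, $\mathbb E[WT]$ would therefore agree, for small $0<x<y$, with a function $F(x,y)$ analytic near the origin. But $\mathbb E[WT]=x^\ell/y$. Thus $yF(x,y)=x^\ell$ identically near the origin, which is false at $y=0$. ∎

### A.2 Proofs of Section 3

*Proof of the upper bound in Theorem 1.* Take a shortest increasing path and relabel its vertices as $0,\dots,\ell$. They form a Markov chain, and the edges come from distinct studies. Let $p_i$ be the law of $V_i$ and $M_i$ the transition matrix from $V_i$ to $V_{i+1}$. With $a_\ell(t)=t$ and $a_i=M_ia_{i+1}$, we have $\theta=\mathbb E[Wa_1(V_1)]$. We may assume that the studies $\{V_i,V_{i+1}\}$, $i\ge1$, have $\mathrm{Poisson}(n)$ records. This changes $n$ by a factor of two and adds at most $Ce^{-cn}$ to the error.

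We use Chebyshev weights in the manner of Wu and Yang (2019). For $r=\lceil c_0\log k\rceil$ with $c_0$ small, define
$$\pi(\lambda)=\frac{2\big(1-\mathsf T_r(1-\lambda/(2r))\big)}{r\lambda},\qquad g(j)=1-\pi^{(j)}(0),\qquad\epsilon(\lambda)=e^{-\lambda}\pi(\lambda).$$
The polynomial $\pi$ has degree $r-1$, and $\pi(0)=1$. So $g(0)=0$, $g(j)=1$ for $j\ge r$, and $\mathbb Eg(N)=1-\epsilon(\lambda)$ for $N\sim\mathrm{Poisson}(\lambda)$. The coefficients of $\mathsf T_r(1-2y)$ have absolute sum $\mathsf T_r(3)\le6^r$, whence $|g|\le7^r$. Furthermore,
$$|\epsilon(\lambda)|\le\min\{1,4/(r\lambda)\}.$$
For $\lambda\le4r$, this follows from $|\mathsf T_r|\le1$ and $|\mathsf T_r'|\le r^2$ on $[-1,1]$. For $\lambda>4r$, it follows from $|\mathsf T_r(1-\lambda/(2r))|\le(\lambda/r)^r\le e^\lambda$.

Set $\hat a_\ell=a_\ell$. For $i=\ell-1,\dots,1$, let $N_x$ count the records of $(V_i,V_{i+1})$ with $V_i=x$. Let $\hat a_i(x)$ be $g(N_x)$ times the average of $\hat a_{i+1}(V_{i+1})$ over these records, and zero if $N_x=0$. Let $\hat\theta$ be the average of $W\hat a_1(V_1)$ over the first study. All the $\hat a_i$ are bounded by $\Gamma=7^{r\ell}$.

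*Bias.* Given $\hat a_{i+1}$, the entries $\hat a_i(x)$ are independent, with means $(1-\epsilon(np_i(x)))(M_i\hat a_{i+1})(x)$. Hence
$$\|\mathbb E\hat a_i-a_i\|_{L^1(p_i)}\le2\|\mathbb E\hat a_{i+1}-a_{i+1}\|_{L^1(p_{i+1})}+\frac{4k}{rn}.$$
The bias of $\hat\theta$ is therefore at most $Ck/(n\log k)$.

*Variance.* For $N\sim\mathrm{Poisson}(\lambda)$ we have $\mathbb E[N^{-1};N\ge1]\le2/\lambda$, and $\lambda^jP(N<r)\le(r+1)^j$ for $j=1,2$. Let $s_i=\sum_xp_i(x)\mathbb E\hat a_i(x)^2$. Separating the events $N_x\ge r$ and $N_x<r$ gives
$$s_i\le s_{i+1}+\Gamma^2(r+1)k/n$$
and
$$\operatorname{Var}(\hat a_i(x)\mid\hat a_{i+1})\le\frac{2(M_i\hat a_{i+1}^2)(x)}{np_i(x)}+4\Gamma^2P(N_x<r).$$
Let $\tau_i$ be the supremum of $\operatorname{Var}(\phi^\top\hat a_i)$ over vectors with $|\phi|\le p_i$ entrywise. The law of total variance yields
$$\tau_i\le4\tau_{i+1}+2s_{i+1}/n+4\Gamma^2(r+1)^2k/n^2.$$
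Since $s_\ell=1$ and $\tau_\ell=0$, we obtain $\operatorname{Var}\hat\theta\le\tau_1+s_1/n\le C(1/n+\Gamma^2r^2k/n^2)$. For small $c_0$ we have $\Gamma^2r^2\le Ck/\log^2k$, which proves the bound. ∎

### A.3 Proofs of Section 4

*Proof of Proposition 1.* The path $0,4,3,7$ lies in $\mathcal H$, while increasing paths from $0$ reach only $2$, $4$ and $6$. Lemma 1 gives the first two claims.

Use half of each sample to choose a Markov chain $\tilde P$, not necessarily positive, that minimizes the sum of the Hellinger distances $\|\sqrt{\cdot}-\sqrt{\cdot}\|$ between its nine margins and the empirical ones. Let $\eta$ be the same sum between $\tilde P$ and the true law. By the triangle inequality and the $\chi^2$ bound on the Hellinger distance, $\mathbb E\eta^2\le Ck^2/n$.

Condition on $\tilde P$. We use $a_i,b_i$ as in Lemma 2. Tildes denote quantities under $\tilde P$, with conditional laws on null events chosen arbitrarily. For a function $\phi$ of one study with $|\phi|\le1$, Cauchy–Schwarz gives
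$$|(\mathbb E-\tilde{\mathbb E})\phi|\le\eta\big(2(\tilde{\mathbb E}\phi^2)^{1/2}+\eta\big).\tag{10}$$

Fix a value $v$ of $V_3$. Let $Y$ be the indicator of $V_3=v$, and put $p_v=\mathbb EY$ and $\psi=\tilde{\mathbb E}[Y\mid V_2]$. The Markov property of the two laws gives
$$(\mathbb E-\tilde{\mathbb E})[WY]=(\mathbb E-\tilde{\mathbb E})\big[W\psi(V_2)+b_1(V_1)Y-b_1(V_1)\psi(V_2)\big].$$
Each of the three terms on the right, and also $Y$, is a function of one study with second moment at most $\tilde p_v\le(\sqrt{p_v}+\eta)^2$ under $\tilde P$. By (10),
$$p_v|b_3(v)-\tilde b_3(v)|\le|(\mathbb E-\tilde{\mathbb E})[WY]|+|p_v-\tilde p_v|\le C\eta(\sqrt{p_v}+\eta).$$
It follows that $p_v(b_3(v)-\tilde b_3(v))^2\le C\eta^2$, the case $p_v\le\eta^2$ being trivial. Summing over $v$ gives $\mathbb E(b_3-\tilde b_3)^2\le Ck\eta^2$. The query is symmetric under $i\mapsto7-i$, so also $\mathbb E(a_4-\tilde a_4)^2\le Ck\eta^2$.

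The second halves of the studies $04$, $37$ and $34$ estimate, with expected error at most $Cn^{-1/2}$, the quantity
$$\mathbb E\big[W\tilde a_4+\tilde b_3T-\tilde b_3\tilde a_4\big]=\theta-\mathbb E\big[(b_3-\tilde b_3)(a_4-\tilde a_4)\big].$$
The last term is at most $Ck\eta^2$ in absolute value. Averaging over $\tilde P$ completes the proof. ∎
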